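# Accuracy of Stochastic Linearization in Saturated Feedback Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasilinear Control (QLC) rests on the belief that stochastic linearization is accurate when the feedback loop is sufficiently low-pass. In this paper, that belief is proved for loops that satisfy the circle criterion with a margin, have zero-mean stationary Gaussian inputs, and saturate symmetrically at fixed or Gaussian random bounds. A bandwidth ratio $\Theta$ is computed from the linearized loop. The relative root mean square (RMS) error in the actuator input is shown to be at most a constant times $\sqrt\Theta$, and this order is optimal. The constant depends only on the margin, an upper bound on $\Theta$, and a lower bound on the predicted probability of not saturating. For a positive real loop with fixed bounds, driven only by a white disturbance at the plant input, the predicted RMS value is correct within an absolute factor, however deep the saturation. The constants are independent of the order of the plant, but they are very large.

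## I. Introduction

The statistics of a feedback loop with a saturating actuator can seldom be computed exactly. QLC [2] therefore replaces the saturation by its expected slope under a Gaussian input, whose variance is taken from the resulting linear loop. Brahma and Ossareh [1] extended this method to nonlinearities with several inputs, in particular to a saturation with random bounds. Their Monte Carlo study found small errors for most systems, with larger errors when the bounds were more variable.

The usual explanation is the *filter hypothesis*: a low-pass loop returns a nearly Gaussian signal to the actuator [3, Ch. 7]. The available analytical results cover special situations.

- Explicit stationary densities are known for loops with a particular structure [4]. For static densities, the corresponding Gaussian approximation has been analyzed in a nearly Gaussian regime [5].
- Contraction estimates go back to Holtzman [6]. Bounds of this type involve the incremental gain of the nonlinear loop. Since saturation opens the loop, they deteriorate with the open loop gain and give nothing for an integrator.
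- Estimates on a finite time horizon are given in [7].
- A Gaussian limit for the output of a low-pass filter is proved in [8], under hypotheses on the filter input.

In this paper, closed loop error bounds are obtained that are uniform in the time horizon, the open loop gain and the order of the plant. Throughout, the saturation is symmetric, the inputs are zero-mean Gaussian, and the circle criterion holds with margin $\gamma$. Let $u$ and $\hat u$ be the true and linearized actuator inputs, $\hat\sigma$ the standard deviation of $\hat u$, and $N$ the quasilinear gain.

1. If $N\ge N_0$ and $\Theta\le\Theta_0$, the RMS value of $u-\hat u$ is at most $c_1(\gamma,N_0,\Theta_0)\sqrt\Theta\,\hat\sigma$. A version for several actuators holds with a constant independent of their number.
2. For a white input disturbance and zero reference, the RMS value of $u$ is within a constant factor of $\hat\sigma$, with no condition on $N$. The factor depends only on $\gamma$ and on the peak spectral density of the bounds relative to that of the disturbance.

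The main difficulty is that rare, large excursions could dominate the variance, and the actuator has zero slope during them. It is shown that such excursions must be slow, so that little information is needed to describe them. The inputs can then be changed slightly so as to become independent of the excursions, which is incompatible with passivity unless the excursions are very rare. This step uses Talagrand's transportation inequality [9]. Decoupling through mutual information appears in [10], and decomposing a measure through a noisy Gaussian observation appears in [11], [12].

The outline is as follows. Section II reviews stochastic linearization. Section III introduces the bandwidth ratio. Section IV decomposes the error, and Section V bounds its tails. Section VI proves the accuracy theorems. Section VII gives examples, and Section VIII concludes the paper. The appendix contains an estimate needed for deep saturation.

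## II. Review of Stochastic Linearization

### A. Description of the Closed Loop System

Consider the loop

$$u=C(s)(r-y),\qquad y=P(s)(v+d),\qquad v=\operatorname{sat}_{b}(u),$$

where $\operatorname{sat}_b$ clips its argument to $[-b,b]$ and

$$b(t)=\max(\beta+\xi(t),0),\qquad \beta\ge0 .$$

This is the bivariate saturation of [1] with symmetric limits and secondary input $\xi$. The signals $r,d,\xi$ are independent, zero-mean and stationary, and are generated from Gaussian white noise by stable rational filters. The disturbance $d$ may itself be white. The standard deviation of $\xi$ is $\sigma_2\ge0$, and $\beta+\sigma_2>0$.

The loop transfer function $L=CP$ is rational and strictly proper. It is assumed that, for some $\gamma\in(0,1]$,

$$\operatorname{Re}L(s)\ge-(1-\gamma)\quad\text{and $L$ is analytic for }\operatorname{Re}s>0. \tag{1}$$

This is the circle criterion [13] with margin $\gamma$. Poles on the imaginary axis are allowed, and $\gamma=1$ means that $L$ is positive real.

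### B. The Linearized System

By symmetry, the equations of [1] are satisfied with zero bias and zero gain from $\xi$, provided that

$$\hat u=\frac{Cr-Ld}{1+NL},\qquad N=\Pr(|\hat u|<b). \tag{2}$$

Fix any solution of (2) for which the linearized loop is stable and $0<\hat\sigma<\infty$. The linearized loop runs in steady state. The nonlinear loop starts from the same state at $t=0$ and receives the same inputs. Hence

$$u-\hat u=-L(v-N\hat u). \tag{3}$$

Here and below, a transfer function applied to a signal on $[0,\tau]$ starts from rest.

The horizon $\tau>0$ is arbitrary. The symbols $\mathbb E$ and $\mathbb P$ denote expectation and probability, averaged also over $t\in[0,\tau]$, and $\mathbb E[X;A]=\mathbb E[X1_A]$. For signals, $\langle p,q\rangle=\mathbb E[pq]$ and $\|q\|^2=\mathbb E q^2$, while $|q|_2$ is the $L^2[0,\tau]$ norm of a path. The $H_2$ norm of a transfer function is written $\|\cdot\|_{H_2}$.

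## III. The Bandwidth Ratio

### A. Definition

Let $T=NL/(1+NL)$. Let $S_{\hat u}$ and $S_\xi$ be spectral densities, normalized so that a variance equals $\frac1{2\pi}\int S\,d\omega$. The *bandwidth ratio* is

$$\Theta=\frac{\|T\|_{H_2}^2}{\hat\sigma^2}\,\sup_\omega\max\left(S_{\hat u}(\omega),\frac{S_\xi(\omega)}{N^2}\right). \tag{4}$$

For fixed bounds, $\Theta$ is the noise bandwidth $\|T\|_{H_2}^2$ of the loop divided by the bandwidth $\hat\sigma^2/\sup S_{\hat u}$ of the actuator input.

### B. Normalization

In Sections III–V, in the appendix and in the proofs of Section VI, the following units are used. The signals $u,\hat u$ are divided by $\hat\sigma$, the quantities $v,b,\beta,\xi,\sigma_2$ are divided by $N\hat\sigma$, and $L$ is replaced by $NL$. Time is rescaled so that $\sup\max(S_{\hat u},S_\xi)=1$.

Put $k=1/N$ and $f(x)=\operatorname{sat}_b(kx)$. Then $\hat u(t)$ is standard Gaussian, $\Theta=\|T\|_{H_2}^2$, and the error $z=u-\hat u$ satisfies

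$$z=-L(f(u)-\hat u)=T(u-f(u)),\qquad k\Pr(k|\hat u|<b)=1. \tag{5}$$

Since $f$ is Lipschitz, (5) has a unique solution and $\|z\|<\infty$. For fixed $\xi$, this solution is an odd function of the path $\hat u$.

The last equation in (5) implies $1\le \mathbb E b\le\beta+\sigma_2$. Since $\Pr(\xi\ge\sigma_2)\ge0.158$, it also implies $1\ge0.158\cdot0.68\,\min(k,\beta+\sigma_2)$. Therefore

$$\Pr(b\ge1)\ge0.158,\qquad \min(k,\beta+\sigma_2)\le10. \tag{6}$$

Two cases are treated together, both with $\Theta\le\Theta_0$.

- **Case A:** $N\ge N_0$. Put $V=\|z\|^2+\Theta$.
- **Case B:** $r=0$, $d$ is white, and $\beta+\sigma_2\le10$. Put $V=\|z\|^2+1$.

The symbol $\lesssim$ hides constants depending only on $\gamma$, $\Theta_0$ and, in Case A, $N_0$. In both cases $\Theta\lesssim V$. In Case B, $\mathbb E b^4\lesssim1$.

### C. Two Consequences of the Circle Criterion

For $0<\lambda\le k$, let $T_\lambda=\lambda L/(1+\lambda L)$, so that $T_1=T$. By (1), $\operatorname{Re}(1+\lambda L)\ge\gamma$ in the right half plane. Thus $T_\lambda$ is stable, and

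$$|1-T_\lambda|\le1/\gamma,\qquad |T_\lambda|\le2/\gamma. \tag{7}$$

**Lemma 1.** *If $0<\lambda\le\mu\le k$, then $\|T_\lambda\|_{H_2}^2\le9\gamma^{-3}(\lambda/\mu)\|T_\mu\|_{H_2}^2$.*

*Proof.* Put $\ell=\mu L$ and $\theta=\lambda/\mu$. The function $T_\lambda/\theta-T_\mu$ is stable and is $O(|s|^{-2})$ at infinity, so its integral along the imaginary axis vanishes. Taking real parts gives

$$\frac1\theta\int|T_\lambda|^2=\int|T_\mu|^2-\int\operatorname{Re}\ell\,\left(|1+\theta\ell|^{-2}-|1+\ell|^{-2}\right).$$

The last integrand is nonnegative where $\operatorname{Re}\ell\ge0$. Elsewhere $|\operatorname{Re}\ell|\le\min(1,|\ell|)$, and the bracket has modulus at most $2\gamma^{-3}\min(1,|\ell|)$. Finally, $\min(1,|\ell|)\le2|T_\mu|$. ∎

By the Cauchy–Schwarz inequality, it follows that

$$|(T_\lambda q)(t)|^2\lesssim\lambda\Theta\,|q|_2^2,\qquad 0<\lambda\le1. \tag{8}$$

**Lemma 2.** *Let $\delta v=\chi\,\delta u$ pointwise, with $0\le\chi\le k$, and suppose that $\delta u+g_1=-L(\delta v+g_2)$. Then*

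$$\gamma\langle\delta u,\delta v\rangle\le\|g_2\|\left(3\|\delta u\|+\|g_2\|\right)+\|g_1\|\left(\|\delta v\|+\|g_2\|\right).$$

*The same inequality holds for each path in $L^2[0,\tau]$.*

*Proof.* With $a=(1-\gamma)/k$, the function $L+a$ is positive real and hence passive. Therefore

$$\langle\delta v+g_2,\delta u+g_1\rangle\le a\|\delta v+g_2\|^2 .$$

Expand both sides, and use $a\,\delta v^2\le(1-\gamma)\delta u\,\delta v$, $a|\delta v|\le|\delta u|$ and $a\le1$. ∎

## IV. Decomposition of the Error into Two Parts

The next lemma splits the error into a part with a controlled fourth moment and a slow part, which $L$ produces from a small input. In Case B the slope $k$ is unbounded. The following estimate, proved in the appendix, is then used:

$$\mathbb E\left[b^2;|u|\le\eta\right]\lesssim\eta^{1/4}V\qquad(\eta\ge1/k,\ \text{Case B}). \tag{9}$$

**Lemma 3.** *For $0<\varepsilon\le\frac12$, one can write $z=z_\varepsilon+\zeta$ with $\zeta=Lp$ and*

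$$\mathbb E z_\varepsilon^4\lesssim\varepsilon^{-132}V,\qquad\|\zeta\|^2\lesssim V,\qquad\|p\|^2\lesssim\varepsilon^{1/16}V.$$

*Proof.* Let $\kappa=k$ in Case A and $\kappa=\min(k,\varepsilon^{-16})$ in Case B. Define

$$f_\kappa(x)=\operatorname{sat}_b(\kappa x),\qquad F(x)=(1-\varepsilon)f_\kappa(x)+\varepsilon x,\qquad\rho=f_\kappa(\hat u)-\hat u.$$

The slopes of $F$ lie in $[\varepsilon,\kappa]$. Let $u_\varepsilon=\hat u+z_\varepsilon$ solve the regularized loop

$$z_\varepsilon=-L\left(F(u_\varepsilon)+\varepsilon\rho-\hat u\right)=T\left(u_\varepsilon-F(u_\varepsilon)-\varepsilon\rho\right).$$

*Fourth moment.* Fix $\xi$ and change the path $\hat u$ by $g$. The increments satisfy Lemma 2 with $g_1=-g$ and $g_2=\varepsilon\,\delta\rho-g$, where $|g_2|_2\le2\kappa|g|_2$. Since the slopes of $F$ lie in $[\varepsilon,\kappa]$, this gives $|\delta u_\varepsilon|_2\lesssim\kappa\varepsilon^{-1}|g|_2$.

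By (8), $z_\varepsilon(t)$ is a Lipschitz function of $\hat u$ with constant $\lesssim\sqrt\Theta\,\kappa^2/\varepsilon$. Since $S_{\hat u}\le1$, it has the same Lipschitz constant as a function of the driving white noise. It is also odd, and so has mean zero. Gaussian concentration now gives

$$\mathbb Ez_\varepsilon^4\lesssim\Theta^2\kappa^8\varepsilon^{-4}\lesssim\varepsilon^{-132}V.$$

*Size of $\zeta$.* Subtracting the two loop equations gives $\zeta=Lp$ with $p=-(\delta F+g)$, where $\delta F=F(u)-F(u_\varepsilon)$ and now

$$g=(f-f_\kappa)(u)+\varepsilon\left(f_\kappa(u)-f_\kappa(\hat u)-z\right).$$

The second term has norm $\lesssim\varepsilon\sqrt V$ in both cases. The first vanishes unless $\kappa=\varepsilon^{-16}<k$ in Case B. It is then bounded by

$$b\,1\{|u|\le\kappa^{-1/2}\}+b\,1\{b>\kappa^{1/2}\},$$

whose squared norm is $\lesssim\kappa^{-1/8}V=\varepsilon^2V$ by (9). Thus $\|g\|\lesssim\varepsilon\sqrt V$. Lemma 2 gives

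$$\gamma\varepsilon\|\zeta\|^2\le\gamma\langle\zeta,\delta F\rangle\le\|g\|(3\|\zeta\|+\|g\|).$$

Hence $\|\zeta\|^2\lesssim V$ and $\langle\zeta,\delta F\rangle\lesssim\varepsilon V$.

*Size of $p$.* The bound $\|\delta F\|^2\le\kappa\langle\zeta,\delta F\rangle$ suffices in Case A, and also in Case B when $\kappa\le\varepsilon^{-1/2}$.

Otherwise, put $\eta=\varepsilon^{1/4}\ge1/k$ and $\delta f=f_\kappa(u)-f_\kappa(u_\varepsilon)$. Suppose that $b\le1/\eta$, $|u|>2\eta$ and $|\zeta|<\eta$. Then both arguments saturate on the same side, and $\delta f=0$. Since $|\delta f|\le 2b$, it follows that

$$\delta f^2\le4b^2\,1\{b>1/\eta\}+4b^2\,1\{|u|\le2\eta\}+2\eta^{-2}\zeta\,\delta f .$$

By (9) and $\langle\zeta,\delta f\rangle\le2\langle\zeta,\delta F\rangle$, we get $\|\delta f\|^2\lesssim\varepsilon^{1/16}V$. Since $\delta F=(1-\varepsilon)\delta f+\varepsilon\zeta$, the bound on $p$ follows. ∎

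## V. Resampling of the Inputs

### A. Construction of a Second Loop

Talagrand's inequality [9] states that a law on $\mathbb R^{\mathbb N}$ with relative entropy $D$ with respect to the standard Gaussian law can be coupled to that law with mean squared $\ell^2$ distance at most $2D$. The coupling is built coordinate by coordinate from conditional quantiles, so it depends measurably on the law.

**Lemma 4.** *Let $q$ be a signal determined by the inputs, with $\|q\|^2\lesssim V$, and let $\alpha,\lambda\in(0,1]$. On an enlarged probability space, there are a signal $X=T_\lambda q+\Gamma$ and a copy $(Z,\tilde\xi,\tilde u)$ of $(\hat u,\xi,u)$ with the following properties.*

1. *Each $\Gamma(t)$ is zero-mean Gaussian with variance $\lesssim\lambda\Theta/\alpha^2$.*
2. *The copy is independent of $X$, and $\|\hat u-Z\|^2\lesssim\alpha^2V$.*
3. *If $\tilde b,\tilde f$ correspond to $\tilde\xi$, then $\Delta=(u-\tilde u)(\tilde f(u)-\tilde f(\tilde u))\ge0$ satisfies $\mathbb E\Delta\lesssim\alpha V$.*

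*Proof.* Let $W$ be the sequence of coordinates of all driving white noises in an orthonormal basis. Observe $O=\alpha q+W_o$, where $W_o$ is an independent unit white noise on $[0,\tau]$. Put $X=T_\lambda O/\alpha$. Property 1 follows from (8).

The mutual information of $W$ and $O$ is at most the mean relative entropy of the law of $O$ given $W$ with respect to the law of $W_o$. This equals $\frac12\alpha^2\tau\|q\|^2$.

Apply Talagrand's inequality to the law of $W$ given $O$. This produces a sequence $\tilde W$ whose conditional law is standard Gaussian, so it is independent of $O$. It satisfies $E|W-\tilde W|_{\ell^2}^2\le\alpha^2\tau\|q\|^2$. Let $\tilde W$ drive the copy. Since $S_{\hat u},S_\xi\le1$,

$$\|\hat u-Z\|^2+\|\xi-\tilde\xi\|^2\le\alpha^2\|q\|^2.$$

This proves property 2.

By (5), Lemma 2 applies with

$$\delta u=u-\tilde u,\quad\delta v=\tilde f(u)-\tilde f(\tilde u),\quad g_1=Z-\hat u,\quad g_2=g_1+f(u)-\tilde f(u).$$

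Because $|f-\tilde f|\le|\xi-\tilde\xi|$, we have $\|g_1\|+\|g_2\|\lesssim\alpha\sqrt V$. Also $\|\delta u\|\le\|g_1\|+2\|z\|\lesssim\sqrt V$. Finally, $\|\delta v\|\lesssim\sqrt V$, using $|\delta v|\le k|\delta u|$ in Case A and $|\delta v|\le2\tilde b$ in Case B. Property 3 follows. ∎

The coupling need not be causal, because Lemma 2 holds for each path.

### B. Large Excursions

**Lemma 5.** *There is an absolute $c>0$ such that $\mathbb E[z^2;|z|>M]\lesssim M^{-c}V$ for all $M\ge1$.*

*Proof.* It suffices to consider large $M$. Put

$$\varepsilon=M^{-1/132},\qquad\lambda=\varepsilon^{1/64},\qquad\alpha=\lambda^{1/4}/M.$$

Take the decomposition of Lemma 3, and apply Lemma 4 to $q=\zeta$. Since $\zeta-T_\lambda\zeta=T_\lambda p/\lambda$, both $|z-X|$ and $|u-Z-X|$ are at most

$$R=|z_\varepsilon|+|T_\lambda p/\lambda|+|\Gamma|+|\hat u-Z|.$$

The four terms satisfy

$$\mathbb E[z_\varepsilon^2;|z_\varepsilon|>M/4]\lesssim V/M,\qquad\|T_\lambda p/\lambda\|^2\lesssim\lambda^2V,$$

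$$\mathbb E[\Gamma^2;|\Gamma|>M/4]\lesssim\Theta M^2e^{-c'/\sqrt\lambda},\qquad\|\hat u-Z\|^2\lesssim\alpha^2V,$$

where $c'>0$ depends only on $\gamma$ and $\Theta_0$. As $\lambda$ is a fixed negative power of $M$, all four bounds are $\lesssim\lambda^2V$. Hence $\mathbb E[R^2;R>M]\lesssim\lambda^2V$. The Cauchy–Schwarz inequality then gives

$$\mathbb E\left[|X|+|z|;R>M\right]\le\mathbb E\left[2|z|+R;R>M\right]\lesssim\lambda V/M. \tag{10}$$

At each time, consider the event

$$G=\{|Z|\le1,\ \tilde b\ge1,\ X\tilde u\le0\}.$$

The copy is independent of $X$, and its law is unchanged when $Z$ and $\tilde u$ both change sign. By (6),

$$\Pr(G\mid X)\ge\tfrac12\cdot0.68\cdot0.158>\tfrac1{20}.$$

On $G\cap\{|X|>4M,\ R\le M\}$, the signal $u$ has the sign of $X$ and $|u|\ge|X|/2$. Also $|\tilde f(u)|\ge1$ and $u\tilde u\le0$. Thus $\Delta\ge|X|/2$ on this event. By Lemma 4 and (10),

$$\tfrac1{20}\,\mathbb E\left[|X|;|X|>4M\right]\le2\,\mathbb E\Delta+\mathbb E\left[|X|;R>M\right]\lesssim\lambda^{1/4}V/M.$$

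If $|z|>5M$ and $R\le M$, then $|X|>4M$ and $|z|\le\frac54|X|$. Another use of (10) gives

$$\mathbb E\left[|z|;|z|>5M\right]\lesssim M^{-1-c}V,$$

where $c$ is defined by $\lambda^{1/4}=M^{-c}$. The result follows from

$$\mathbb E[z^2;|z|>M]=M\,\mathbb E[|z|;|z|>M]+\int_M^\infty\mathbb E[|z|;|z|>x]\,dx. \qquad ∎$$

In particular, there is a constant $1\le M_0\lesssim1$ such that

$$\|z\|^2\le\mathbb E\min(z^2,M_0^2)+V/4. \tag{11}$$

## VI. Accuracy of Stochastic Linearization

The theorems are stated in the original units, for the system of Section II under assumption (1).

### A. General Gaussian Inputs

**Theorem 1.** *Suppose that $N\ge N_0>0$ and $\Theta\le\Theta_0$. There is a constant $c_1=c_1(\gamma,N_0,\Theta_0)$ such that, for every horizon $\tau$,*

$$\|u-\hat u\|\le c_1\sqrt\Theta\,\hat\sigma,\qquad\|u\|\ge\tfrac13\gamma N\hat\sigma.$$

*Proof.* This is Case A. Put $\rho=f(\hat u)-\hat u$ and $q=z-f(u)+f(\hat u)$. Then $\|q\|^2\lesssim V$, and $z=Tq-T\rho$ by (5). For fixed $\xi$, the variable $(T\rho)(t)$ is an odd function of $\hat u$ with Lipschitz constant $\lesssim\sqrt\Theta$. Gaussian concentration gives $\|T\rho\|^2\lesssim\Theta$.

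Apply Lemma 4 to $q$ with $\lambda=1$, and put $x=Z+X$. Then

$$\|z-X\|^2\lesssim\Theta/\alpha^2,\qquad\|u-x\|^2\lesssim\Theta/\alpha^2+\alpha^2V. \tag{12}$$

Let $h$ be the even convex primitive of $\tilde f$ with $h(0)=0$, and define

$$D(y)=h(y)-h(\tilde u)-\tilde f(\tilde u)(y-\tilde u)\ge0 .$$

We have $D(u)\le\Delta$, $D'(u)^2\le k\Delta$ and $D''\le k$. Hence

$$D(x)\le\tfrac32\Delta+k(x-u)^2.$$

On the other hand,

$$D(x)\ge D(x)-D(Z)=h(Z+X)-h(Z)-\tilde f(\tilde u)X .$$

The last term has mean zero, by independence and symmetry. For real $y$, let $H(y)=E[h(Z+y)-h(Z)]$. Since $X$ is independent of the copy, these inequalities, Lemma 4 and (12) give

$$\mathbb E H(X)\lesssim\alpha V+\Theta/\alpha^2 .$$

The function $H$ is even, $H(0)=0$, and

$$H''(y)=k\Pr(k|Z+y|<\tilde b)=ke^{-y^2/2}E\left[\cosh(yZ);k|Z|<\tilde b\right]\ge e^{-y^2/2},$$

by (5). Thus $H(y)\ge\frac14\min(y^2,1)$. Together with (12), this yields

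$$\mathbb E\min(z^2,M_0^2)\lesssim\alpha V+\Theta/\alpha^2 .$$

Choose $\alpha$ to be a constant so small that the first term contributes at most $V/4$. Then (11) gives $\|z\|^2-V/2\lesssim\Theta$. Since $V=\|z\|^2+\Theta$ is finite, $\|z\|^2\lesssim\Theta$.

For the lower bound, (5) gives $\hat u=(1-T)u+Tf(u)$. By (7),

$$\gamma\le\|u\|+2\|f(u)\|\le3k\|u\|. \tag{13}$$

This completes the proof. ∎

### B. White Disturbance

**Theorem 2.** *Suppose that $r=0$, that $d$ is white with spectral density $S_d$, and that $\sup S_\xi\le\vartheta S_d$. There is a constant $c_2=c_2(\gamma,\vartheta)$ such that, for every horizon $\tau$,*

$$\hat\sigma/c_2\le\|u\|\le c_2\,\hat\sigma .$$

*In particular, $c_2$ is an absolute constant for positive real loops with fixed bounds.*

*Proof.* In the original units, $\hat u=-Td/N$. Hence (4) and (7) give

$$\Theta=\max\left(\sup|T|^2,\ \sup S_\xi/S_d\right)\le\max(4/\gamma^2,\vartheta).$$

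If $k\le10$, Theorem 1 applies. Otherwise, (6) shows that Case B holds. Then (11) gives $V-1\le M_0^2+V/4$. Thus $V\lesssim1$, which is the upper bound.

For $\eta\ge1/k$, (9) and the Cauchy–Schwarz inequality now give

$$\|f(u)\|^2\le\mathbb E[b^2;|u|\le\eta]+\mathbb E[b^2;|u|>\eta]\lesssim\eta^{1/4}+\|u\|/\eta.$$

Fix a constant $\eta$ so small that the first term contributes at most $\gamma^2/16$. If $\eta\ge1/k$, the first inequality in (13) bounds $\|u\|$ below by a constant. If $\eta<1/k$, the second gives $\|u\|\ge\gamma\eta/3$. ∎

**Corollary.** *Suppose that $u(t)$ converges in distribution as $t\to\infty$, and let $\sigma$ be the standard deviation of the limit.*

1. *Under the hypotheses of Theorem 1, the limit is within quadratic Wasserstein distance $c_1\sqrt\Theta\,\hat\sigma$ of the predicted Gaussian law. In particular, $|\sigma/\hat\sigma-1|\le c_1\sqrt\Theta$.*
2. *Under the hypotheses of Theorem 2, $1/c_2\le\sigma/\hat\sigma\le c_2$.*

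*Proof.* The time-averaged laws converge to the same symmetric limit. By Lemma 5 and the bounds on $V$, the variable $u^2$ is uniformly integrable under these laws. The inequalities therefore pass to the limit. ∎

### C. Several Actuators

Let $L$ be an $m\times m$ strictly proper transfer matrix such that $L+(1-\gamma)I$ is positive real. Each channel has its own saturation of the form in Section II, and the vector $\xi$ is independent of $r$ and $d$. Fix a stable linearized loop with $N=\operatorname{diag}(N_i)$, where $N_i=\Pr(|\hat u_i|<b_i)$ and $0<\hat\sigma_i<\infty$.

Put $L_N=N^{1/2}LN^{1/2}$, and let $T_{\lambda,i}$ be the $i$th row of $\lambda L_N(I+\lambda L_N)^{-1}$. Let $S$ be the supremum over frequency of the operator norms of the spectral densities of $N^{1/2}\hat u$ and $N^{-1/2}\xi$. Define

$$\Theta=S\,\max_i\,\sup_{0<\lambda\le1}\frac{\|T_{\lambda,i}\|_{H_2}^2}{\lambda N_i\hat\sigma_i^2}.$$

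For $m=1$, this agrees with (4) up to the factor in Lemma 1.

**Theorem 3.** *If every $N_i\ge N_0>0$ and $\Theta\le\Theta_0$, then for every horizon*

$$\sum_iN_i\|u_i-\hat u_i\|^2\le c_3(\gamma,N_0,\Theta_0)\,\Theta\sum_iN_i\hat\sigma_i^2 .$$

*Proof.* Normalize each channel as in Section III-B, and rescale time so that $S=1$. With $w_i=N_i\hat\sigma_i^2$, use the path norm $|q|_2^2=\sum_iw_i\int_0^\tau q_i^2$. Let $\mathbb E$ also average over $i$, with weights proportional to $w_i$.

In orthonormal coordinates for this norm, the loop is $L_N$, whose Hermitian part is at least $-(1-\gamma)N$. Thus (7) holds in operator norm for $\lambda\le1$, and Lemma 2 holds with $a_i=(1-\gamma)/k_i$ in channel $i$. Inequality (8) holds in each channel by the definition of $\Theta$. The map from the white noise to $(\hat u,\xi)$ has norm at most one.

These are the only properties of the linear part used in Case A. All remaining estimates there are pointwise in time and channel. Lemmas 3–5 and the proof of the upper bound in Theorem 1 therefore apply, with $W_o$ taken to be white for the weighted norm. ∎

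## VII. Examples

With a proportional controller $C=K$, the tracking error is $u/K$, so the theorems bound its relative error. The first order plants in the Monte Carlo study of [1] satisfy (1) with $\gamma=1$ for every $K>0$. The plant $10/(s(s+10))$ used there for design satisfies (1) with $\gamma=1-K/10$ for $K<10$, although the asymmetric limits of that design are not covered.

The following three examples have $C=1$ and $\gamma=1$, and $\epsilon$ tends to zero. In each, (2) has a solution by the intermediate value theorem.

### A. The Order $\sqrt\Theta$ Is Attained

Let $P=\epsilon/(s+1)$, $b=1$, $d=0$ and $S_r=2/(1+\omega^2)$. Then $\Theta\asymp\epsilon^2$ and $N\to N_*=\Pr(|r|<1)$. By (3),

$$u-\hat u=-\frac{\epsilon}{s+1}\left(\operatorname{sat}_1(r)-N_*r\right)+O(\epsilon^2)$$

in RMS norm. Hence $\|u-\hat u\|\asymp\sqrt\Theta\,\hat\sigma$.

### B. Effect of a Slow Disturbance

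Let $P=1/(s+\epsilon)$, $b=1$ and $r=0$, and let $d$ have covariance $\frac14e^{-\epsilon|t|}$. Since $|T|\le1$, we have $N\hat\sigma\le\frac12$. By (2), $N\hat\sigma$ increases with $\hat\sigma$ and exceeds $0.68$ at $\hat\sigma=1$. Thus $\hat\sigma<1$ and $N>0.68$, while $\Theta\asymp1/\epsilon$.

In the nonlinear loop, up to a decaying transient,

$$-\epsilon u=\frac{\epsilon}{s+\epsilon}\,d+\frac{\epsilon}{s+\epsilon}\,v .$$

The first term is Gaussian with variance $\frac18$, and the second is bounded by one. So $\liminf_{\tau\to\infty}\|u\|/\hat\sigma$ is at least a constant multiple of $\Theta$. The condition on $\Theta$ cannot be dropped, even when the predicted saturation is mild.

### C. Effect of Slow Random Bounds

Keep this plant, and let $d$ be unit white noise. Let $\beta=0$, and let $\xi$ have covariance $e^{-\epsilon|t|}$. Then $\hat\sigma^2=1/(2N+2\epsilon)$, and $N$ is at least a constant times $\min(1,1/\hat\sigma)$. Hence $\hat\sigma$ stays bounded.

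With a positive probability independent of $\epsilon$, the actuator is off throughout $[t-1/\epsilon,t]$. On that event, the disturbance during this interval contributes variance $(1-e^{-2})/(2\epsilon)$ to $u(t)$. The true variance is therefore unbounded, although the variance of the bounds is fixed. A uniform guarantee must take account of the spectrum of the bounds, as (4) does.

## VIII. Conclusion

In this paper, the filter hypothesis has been proved for symmetric saturated loops with zero-mean Gaussian inputs that satisfy the circle criterion with a margin. The error in the actuator input is controlled by numbers computed from the linearized loop, uniformly in the order of the plant. For a white input disturbance, the accuracy factor does not depend on the depth of saturation.

The constants produced by the proofs are far too large for numerical certification, and they do not account for the small percentage errors seen in simulations. Realistic constants, asymmetric limits and loops outside the circle criterion remain open.

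## Appendix

Estimate (9) is proved here. By the Cauchy–Schwarz inequality and $V\ge1$, it suffices to show that

$$\mathbb P(|u|\le\eta)\lesssim\sqrt\eta\,V,\qquad1/k\le\eta\le1. \tag{14}$$

This statement is unchanged by rescaling time. We may therefore take $\hat u=Tw$, where $w$ is unit white noise on $\mathbb R$ and $\|T\|_{H_2}=1$.

By (5), $u=T(w+e)$ on $[0,\tau]$, where $e=(u-f(u))1_{[0,\tau]}$ is adapted and $\|e\|^2\lesssim V$. The law of white noise plus an adapted drift $e$ has relative entropy at most $\frac12E\int e^2$ with respect to white noise [14].

Let $(\psi_j)$ be an orthonormal basis of $L^2(\mathbb R)$, and let $Y$ consist of the first $n$ coordinates of $w+e$. With $\varphi(x)=\sqrt{x^2+\eta^2}$, define on $\mathbb R^n$

$$\Phi(y)=\int_0^\tau\varphi\Big(\sum_{j\le n}y_j(T\psi_j)(t)\Big)dt .$$

Since $\Phi$ is smooth and convex, $y\mapsto y+\nabla\Phi(y)$ is a diffeomorphism. By a change of variables,

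$$\det(I+\nabla^2\Phi)\exp\left(-y\cdot\nabla\Phi-\tfrac12|\nabla\Phi|^2\right)$$

has mean one under the standard Gaussian law. The mean of its logarithm under the law of $Y$ is therefore at most the relative entropy of that law. Put $u_n=\sum_{j\le n}Y_jT\psi_j$. Using $|\varphi'|\le1$ and (7), we obtain

$$E\log\det\left(I+\nabla^2\Phi(Y)\right)\le\tau\left(\tfrac12\|e\|^2+\|u_n\|+2\gamma^{-2}\right).$$

The operator $1_{[0,\tau]}T$ is Hilbert–Schmidt, so $\|u_n-u\|\to0$. Along a subsequence, the Hessians converge almost surely in trace norm to $T^*\varphi''(u)1_{[0,\tau]}T$. On $J=\{t\in[0,\tau]:|u(t)|\le\eta\}$, we have $\varphi''(u)\ge1/(4\eta)$. Put $\mu=\eta^{-1/2}\in[1,k]$. Fatou's lemma gives

$$E\log\det\left(I+\tfrac14\mu^2T^*1_JT\right)\lesssim\tau V. \tag{15}$$

The operators $T^*1_JT$ and $1_JTT^*1_J$ have the same nonzero eigenvalues. Jensen's inequality, applied in an eigenbasis of the latter on $L^2(J)$, shows that the logarithm in (15) is at least

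$$\operatorname{tr}\left[1_J\log\left(I+\tfrac14\mu^2TT^*\right)1_J\right]=\frac{|J|}{2\pi}\int\log\left(1+\tfrac14\mu^2|T(j\omega)|^2\right)d\omega .$$

Now

$$T_\mu=\mu T\left[\frac1\mu+\Big(1-\frac1\mu\Big)(1-T_\mu)\right],$$

so (7) gives $|T_\mu|\le(2/\gamma)\min(1,\mu|T|)$. The last integral is therefore at least a constant times $\|T_\mu\|_{H_2}^2$. By Lemma 1, this is at least a constant times $\mu$. Hence (15) gives $\mu\,E|J|\lesssim\tau V$, which is (14). ∎
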